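# Task-Order Dependence of Continual Learning Beyond the Low-Dimensional Latent Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The error left after learning several tasks in sequence depends on their similarity and their order. Li and Hiratani (2025) computed this error in a linear teacher-student model, in the limit where the ratio $\gamma$ of latent to input dimension vanishes. We solve the model for every $\gamma<1$, any number of tasks $P$, and arbitrary task correlations. The solution is a rational function, computable in $O(P^3)$ operations and accurate to $O(P^4/N_x)$ in input dimension $N_x$. We also prove that the earlier formula predicts the root-mean-square error per task when $P\ll\gamma^{-1/2}$, and that this range is sharp. Finally, we derive two ordering rules: an isolated pair of weakly similar tasks should be about $2/\gamma$ positions apart, and near $\gamma=1$ the last task should have the largest total squared input correlation.

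## 1. Introduction

A network trained on one task after another overwrites part of what it has learned (McCloskey & Cohen, 1989). How much it loses depends on the order of the tasks. Choosing a good order therefore requires a way to predict the final error from the similarities between tasks.

Li and Hiratani (2025) gave such a prediction for a linear network whose $N_x$-dimensional inputs are generated from $N_s$ latent factors. Their main theorem holds as $\gamma=N_s/N_x\to0$. In this limit each task behaves like a single vector, and independent tasks do not interfere. The theorem leaves open what happens when tasks occupy a noticeable fraction of the input space, and how many tasks the approximation can tolerate.

We answer both questions. First, we compute the final error for all $\gamma<1$, with a finite-size bound that is uniform over the similarity matrices (Theorem 3.1). The earlier formula is the value of ours at $\gamma=0$. Second, we find the worst-case range of validity of that formula (Theorem 3.2). Li and Hiratani proposed $P\ll N_x/N_s$ as a requirement. This condition turns out to be insufficient, and the threshold is $\sqrt{N_x/N_s}$.

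We then apply the solution to task ordering. It yields a finite optimal spacing between weakly similar tasks, a rule for choosing the last task, and an example in which the best order changes with $\gamma$.

## 2. Related Work

Hiratani (2024) introduced the latent teacher-student model for two tasks, and Li and Hiratani (2025), the closest work to ours, extended it to $P$ tasks. Zheng et al. (2026) study data selection in a two-task variant. All three assume $N_s\ll N_x$.

Formulas at a non-vanishing dimension ratio are known in other models. Lin et al. (2023) analyze sequences of Gaussian regression tasks and their ordering, and Karpel et al. (2026) add weight regularization. Both evaluate on fresh inputs and take the design matrices to be independent across tasks, so expectations can be computed one task at a time. That step is unavailable here because all input matrices are correlated. Goldfarb et al. (2024) solve a model of two tasks related by a random orthogonal transformation. Evron et al. (2022) study worst-case forgetting through products of projections, and our lower bound borrows their idea of slowly rotating tasks.

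Our proofs also draw on random matrix theory. Matrix-valued fixed-point equations for correlated Gaussian blocks appear in Rashidi Far et al. (2008). The separation into response and correlation functions is familiar from dynamical mean-field theory (see Atanasov et al., 2025). We combine integration by parts with the Poincaré inequality as in Haagerup and Thorbjørnsen (2005). Our comparison of a system with two smaller copies adapts interpolations of Guerra and Toninelli (2002) and Bandeira et al. (2023).

## 3. Task-order Dependence at Finite Latent Ratio

### 3.1 Model Setting

We use the model of Li and Hiratani. Task $t\in\{1,\dots,P\}$ maps a standard Gaussian latent vector to an input through $A_t\in\mathbb R^{N_x\times N_s}$, and to a target through $B_t\in\mathbb R^{N_y\times N_s}$. The families $(A_t)$ and $(B_t)$ are independent and centered Gaussian, with

$$\mathbb E[A_{s,ij}A_{t,kl}]=\frac{C_{st}}{N_s}\delta_{ik}\delta_{jl},\qquad \mathbb E[B_{s,ij}B_{t,kl}]=\frac{\Gamma_{st}}{N_s}\delta_{ik}\delta_{jl}.$$

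Here $C=C^{in}$ and $\Gamma=C^{out}$ are arbitrary correlation matrices. They may be singular, so tasks may repeat.

Starting from $W_0=0$, gradient flow run to convergence on each task gives

$$W_t=W_{t-1}(I-A_tA_t^+)+B_tA_t^+,\tag{1}$$

where $A_t^+$ is the pseudo-inverse. The mean final error is

$$\bar\epsilon_f=\frac1{N_y}\sum_{\mu=1}^P\mathbb E\|B_\mu-W_PA_\mu\|_F^2 .$$

Let $C^U$ be the strictly upper-triangular part of $C$. Theorem 3.1 of Li and Hiratani states that, as $\gamma\to0$, the error $\bar\epsilon_f$ tends to

$$\mathcal E_0=\left\|\Gamma^{1/2}\left(I-(I+C^U)^{-1}C\right)\right\|_F^2.\tag{2}$$

If $\gamma\ge1$, then $W_P=B_PA_P^+$ almost surely. Thus $\gamma<1$ is the whole range in which earlier tasks affect the final weights.

### 3.2 Analysis of the Final Error

Write $\circ$ for the entrywise product. Let $\nabla$ be the $P\times P$ matrix with $1$ on the diagonal, $-1$ immediately below it, and $0$ elsewhere. Define lower-triangular $P\times P$ matrices $q,g$ by

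$$(C\circ q)\,g=I,\qquad(\nabla+\gamma\,C\circ g)\,q=I,\tag{3}$$

and $P\times P$ matrices $X,\Omega$ by

$$X=g\,(\Gamma+\gamma\,C\circ\Omega)\,g^T,\qquad\Omega=q\,(C\circ X)\,q^T.\tag{4}$$

With $D=\operatorname{diag}(q_{P1},\dots,q_{PP})$ and $h=CDg$, put

$$\mathcal E_\gamma=\operatorname{tr}\left[(I-h)\Gamma(I-h)^T\right]+\gamma\Big(P\,\Omega_{PP}-2\sum_{\mu,t}C_{\mu t}h_{\mu t}\Omega_{Pt}+\operatorname{tr}\left[h(C\circ\Omega)h^T\right]\Big).\tag{5}$$

**Theorem 3.1.**

*(a) For $0\le\gamma<1$, Eqs. (3) and (4) have a unique solution. The value $\mathcal E_\gamma$ can be computed in $O(P^3)$ arithmetic operations, dividing only by the positive numbers $1-\gamma C_{st}^2$. At $\gamma=0$ it equals (2).*

*(b) For each $\delta\in(0,1)$ there is a constant $K_\delta$ such that, whenever $N_x\ge K_\delta$ and $\gamma=N_s/N_x\le1-\delta$,*

$$|\bar\epsilon_f-\mathcal E_\gamma|\le K_\delta\frac{P^4}{N_x}$$

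*for all $P$, $N_y$, $C$ and $\Gamma$.*

The proof is in Appendix A. At a fixed ratio $\gamma$, the error per task is therefore predicted with vanishing absolute error for any $P=o(N_x^{1/3})$.

The entry $q_{ts}$ is the mean fraction of a weight perturbation that survives tasks $s,\dots,t$. For two consecutive tasks it is $(1-\gamma)^2/(1-\gamma C_{t,t-1}^2)$, whereas (2) treats it as $1$. The entry $h_{\mu t}$ is the mean response of the final prediction on task $\mu$ to the target of task $t$. The second term of (5) accounts for fluctuations around this response.

The result extends to weight regularization. Suppose that $W_t$ minimizes $\|B_t-WA_t\|_F^2+(\lambda/\gamma)\|W-W_{t-1}\|_F^2$ for some $\lambda>0$. Then part (b) holds with the first equation of (3) replaced by $(\lambda I+C\circ q)g=I$, taking the solution with positive diagonal (Appendix A.6).

### 3.3 Range of Validity of the Limiting Formula

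We next determine when the simpler expression (2) suffices.

**Theorem 3.2.** *There is an absolute constant $K$ with the following properties.*

*(a) If $N_x\ge K$ and $\gamma\le1/2$, then for all $P$, $C$ and $\Gamma$,*

$$\left|\sqrt{\bar\epsilon_f/P}-\sqrt{\mathcal E_0/P}\right|\le KP\sqrt\gamma .$$

*(b) If $N_s\ge2$ and $K\le P\le1/(K\gamma)$, there is a rank-two correlation matrix $C$ such that, with $\Gamma=\mathbf 1\mathbf 1^T$,*

$$\mathcal E_0\le6P\qquad\text{and}\qquad\bar\epsilon_f\ge\gamma P^3/K.$$

The proof is in Appendix B. Formula (2) is thus uniformly accurate for $P\ll\gamma^{-1/2}$. Throughout $\gamma^{-1/2}\ll P\ll\gamma^{-1}$, it can underestimate the error by an unbounded factor, and the bound in (a) is attained up to a constant.

In the example behind (b), the tasks first build up a large weight component and then cancel it. At positive $\gamma$ this component also rotates slightly in the latent space, so the cancellation fails.

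## 4. Task-order Optimization

Reordering the tasks permutes the rows and columns of $C$ and $\Gamma$. By Theorem 3.1, at fixed $P$ and $\gamma$, every strict comparison of two orders under $\mathcal E_\gamma$ also holds for $\bar\epsilon_f$ once $N_x$ is large. We write $r=1-\gamma$ from now on. Proofs for this section are in Appendix C.

### 4.1 Perturbation Around Independent Tasks

**Theorem 4.1.** *Fix $P$ and $\gamma\in(0,1)$, and let $C=I+\Delta$. As $\Delta\to0$,*

$$\mathcal E_\gamma=\mathcal E^{\mathrm{ind}}-2\sum_{s<t}\Delta_{st}\Gamma_{st}\,r^{P-t}\left[1+\big(\gamma(t-s)-1\big)r^{P-s}\right]+O(\|\Delta\|^2),\tag{6}$$

*where $\mathcal E^{\mathrm{ind}}$ depends only on $P$ and $\gamma$.*

The linear term vanishes at $\gamma=0$, so this order effect is absent from (2).

### 4.2 Impact of Task Spacing

The max-path rule of Bell and Lawrence (2022) and Li and Hiratani (2025) recommends separating similar tasks. Eq. (6) shows that the best separation can be finite.

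**Corollary 4.2.** *Suppose that $P>2/\gamma$ and that $2/\gamma$ is not an integer. Let one pair of tasks have input correlation $a>0$ and positive output correlation, and let all other pairs have independent inputs. For all sufficiently small $a$, every order minimizing $\mathcal E_\gamma$ puts one task of the pair last and the other exactly $\lfloor2/\gamma\rfloor$ positions earlier.*

By contrast, (2) gives the value $a^2(1-2a\rho+a^2)$ for every order, where $\rho$ is the output correlation of the pair.

### 4.3 Impact of the Last Task

The periphery-to-core rule of Li and Hiratani ends with the task of largest summed correlation. Near $\gamma=1$, a version with squared correlations is a necessary condition for optimality.

**Theorem 4.3.** *Fix $C$ and $\Gamma$, with $|C_{st}|<1$ for $s\ne t$. As $\gamma\uparrow1$,*

$$\mathcal E_\gamma=\frac1{1-\gamma}\sum_{\mu=1}^P\left(1-C_{\mu P}^2\right)+O(1).\tag{7}$$

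*Hence, for $\gamma$ close enough to $1$, every optimal order ends with a task $t$ that maximizes $\sum_\mu C_{\mu t}^2$.*

For example, take three tasks with $\Gamma=\mathbf 1\mathbf 1^T$. Let a central task have input correlations $a$ and $-a$ with two mutually independent tasks, where $a$ is small. Expanding (2) gives $\mathcal E_0=\sum_s(\sum_{t>s}C_{st})^2+O(a^3)$. This is $O(a^3)$ if the central task comes first, and $2a^2+O(a^3)$ otherwise. The central task must therefore be learned first at small $\gamma$, but last when $\gamma$ is near $1$.

## 5. Discussion

We computed the final error of the latent teacher-student model over the full range $N_s<N_x$ in high dimensions, and located the number of tasks at which the small-$\gamma$ formula can fail. The solution shows that task similarities alone do not determine the best order. The fraction of the input space used by each task matters as well.

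### Limitations

The model is linear and Gaussian, and we have not tested the ordering rules on nonlinear networks. The exponent $4$ in Theorem 3.1 may not be optimal, and its constant is not uniform as $\gamma\uparrow1$. Theorem 3.2(b) is a worst-case statement, so particular task families may follow (2) for longer. We can evaluate any given order efficiently, but do not provide an efficient search over all orders.

## Appendix A. Analysis of the Final Error

We first show that doubling both dimensions changes the error only slightly. This gives a limit and a rate of convergence. We then identify the limit by Gaussian integration by parts.

Write $n=N_s$ and $N=N_x$. Let $\|\cdot\|$ denote the operator or Euclidean norm, and put $|M|^2=\|M\|_F^2/n$. In this appendix, $K$ denotes constants that depend only on $\delta$, unless stated otherwise.

### A.1 The Weights and Their Responses

Multiplying all $A_t$ by $\sqrt\gamma$ leaves the residuals unchanged. We may therefore write

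$$A_t=\sum_kv_{tk}Z_k,$$

where the unit vectors $v_t$ satisfy $v_s\cdot v_t=C_{st}$. The $Z_k$ are independent *standard* matrices, meaning $N\times n$ matrices with independent $\mathcal N(0,1/N)$ entries.

Both $\bar\epsilon_f$ and $\mathcal E_\gamma$ are linear in $\Gamma$ and make sense for every positive semidefinite $\Gamma$. The eigenvalues of a correlation matrix sum to $P$. At the cost of a factor $P$, it thus suffices to treat $\Gamma=\beta\beta^T$ with $\|\beta\|=1$.

In that case $B_t=\beta_tB$ for a single Gaussian matrix $B$. With $\Pi_t=A_tA_t^+$, Eq. (1) gives $W_t=Bw_t^T$, where $w_0=0$ and $w_t=(I-\Pi_t)w_{t-1}+\beta_t(A_t^+)^T$. Averaging over $B$ yields

$$\bar\epsilon_f=\sum_\mu\mathbb E\,|\beta_\mu I-A_\mu^Tw_P|^2.\tag{8}$$

For given sources $f_t,b_t$, consider the system

$$y_0=0,\qquad y_t-y_{t-1}-A_tz_t=f_t,\qquad A_t^Ty_t=b_t.\tag{9}$$

Almost surely each $A_t$ has full column rank. The unique solution is then

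$$y_t=(I-\Pi_t)(y_{t-1}+f_t)+(A_t^+)^Tb_t,\qquad z_t=A_t^+\big((A_t^+)^Tb_t-y_{t-1}-f_t\big).$$

We use three choices of sources.

| $f_t$ | $b_t$ | solution $(y_t,z_t)$ |
|---|---|---|
| $0$ | $\beta_tI_n$ | $(w_t,x_t)$ |
| $\delta_{ts}I_N$ | $0$ | $(Q_{ts},U_{ts})$ |
| $0$ | $\delta_{ts}I_n$ | $(V_{ts},G_{ts})$ |

The last four matrices vanish for $t<s$. Put $\kappa=\max_t\max(\|A_t\|,\|A_t^+\|)\ge1$.

**Lemma A.1.** *If $f=0$, then*

$$\|y_t\|_F^2\le\sum_{s\le t}\|A_s^+\|^2\|b_s\|_F^2.\tag{10}$$

*Each of the six solution matrices in the table has operator norm at most $2\kappa^2$.*

*Proof.* The two summands of $y_t$ have orthogonal ranges, and $I-\Pi_t$ is a contraction. This proves (10). Applying (10) after right multiplication by a unit vector gives $\|w_t\|,\|V_{ts}\|\le\kappa$. The matrix $Q_{ts}$ is zero or a product of projections. The remaining bounds follow from the formula for $z_t$. ∎

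Differentiate (9) in a direction $(\dot A_u)_u$, keeping the sources fixed. The derivative solves (9) with sources $\dot A_tz_t$ and $-\dot A_t^Ty_t$. Hence

$$\dot y_t=\sum_u\big(Q_{tu}\dot A_uz_u-V_{tu}\dot A_u^Ty_u\big),\qquad\dot z_t=\sum_u\big(U_{tu}\dot A_uz_u-G_{tu}\dot A_u^Ty_u\big).\tag{11}$$

A *word* is a possibly empty product of the $A_t$, the six families in the table, and their transposes. All words below have length bounded by an absolute constant. They have two properties.

- By Lemma A.1, the norm of a word is at most a fixed power of $2\kappa$.
- By (11), its derivative is a signed sum of $O(P)$ terms $M_1\dot A_uM_2$ or $M_1\dot A_u^TM_2$, where $M_1,M_2$ are words.

### A.2 An Interpolating Ensemble

For $\tau\in[0,1]$, replace each $Z_k$ by the $2N\times2n$ matrix

$$\begin{pmatrix}aZ_k^{11}&bZ_k^{12}\\bZ_k^{21}&aZ_k^{22}\end{pmatrix},\qquad a=\sqrt{1-\tau/2},\quad b=\sqrt{\tau/2},$$

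where all the $Z_k^{ij}$ are independent and standard. At $\tau=0$ this is the direct sum of two copies of the model. At $\tau=1$ it is the model in dimensions $(2N,2n)$.

We use the following bound (Vershynin, 2012, Corollary 5.35). If $Z$ is $N\times m$ with $m\le N$ and independent $\mathcal N(0,1/N)$ entries, its singular values satisfy

$$\Pr\Big(\max_i|s_i(Z)-1|>\sqrt{m/N}+x\Big)\le2e^{-Nx^2/2}\qquad(x\ge0).\tag{12}$$

**Lemma A.2.** *For each $p\ge1$ there is $K=K(\delta,p)$ such that $\mathbb E\kappa^p\le K$ whenever $N\ge\max(K,P)$. This holds in the original ensemble and in every interpolating ensemble.*

*Proof.* By a union bound and integration of the tail, it suffices to find $c,\varepsilon_0>0$, depending only on $\delta$, such that each $A=A_t$ satisfies

$$\Pr\big(\max(\|A\|,\|A^+\|)>1/\varepsilon\big)\le\varepsilon^{cN}\qquad(\varepsilon\le\varepsilon_0).$$

We use two elementary facts. Every subset of the unit sphere of $\mathbb R^m$ contains an $\eta$-net of size at most $(3/\eta)^m$, for $\eta\le1$. Also, a vector with $N$ independent $\mathcal N(0,\sigma^2/N)$ coordinates has norm at most $x$ with probability at most $(2x/\sigma)^N$. The latter follows by multiplying its maximal density by the volume of the ball.

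Put $L=\varepsilon^{-\delta/4}$. By (12), a standard matrix $Z$ has $\|Z\|\le L$ outside an event of probability $\varepsilon^N$. An $\varepsilon/L$-net then gives, for small $\varepsilon$,

$$\Pr(s_{\min}(Z)<\varepsilon)\le\varepsilon^N+(3L/\varepsilon)^n(4\varepsilon)^N\le\varepsilon^{\delta N/2}.$$

This settles the original ensemble.

In the interpolating ensemble, $A$ itself has the displayed block form, with independent standard matrices $Z^{ij}$. Outside probability $4\varepsilon^N$, all four have norm at most $L$, and $\|A\|\le2L\le1/\varepsilon$. On this event, suppose that $\|Au\|<\varepsilon$ for a unit vector $u=(u_1,u_2)$.

If $\|u_2\|\le\varepsilon^{\delta/2}$, then $a\|u_1\|\ge1/2$, and the upper half of $Au$ gives

$$s_{\min}(Z^{11})<2(\varepsilon+L\varepsilon^{\delta/2})\le4\varepsilon^{\delta/4}.$$

This has probability at most $(4\varepsilon^{\delta/4})^{\delta N/2}$. The case $\|u_1\|\le\varepsilon^{\delta/2}$ is symmetric.

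For the remaining unit vectors, take an $\varepsilon/(2L)$-net. At each net point, the two halves of $Au$ are independent Gaussian vectors. One has $\sigma\ge1/2$, and the other has $\sigma\ge\varepsilon^{\delta/2}/2$. The probability that some net point has $\|Au\|\le2\varepsilon$ is therefore at most

$$(6L/\varepsilon)^{2n}(8\varepsilon)^N(8\varepsilon^{1-\delta/2})^N\le48^{2N}\varepsilon^{\delta N}.$$

Adding these bounds proves the claim. ∎

Below we apply the Gaussian Poincaré inequality, integration by parts and covariance interpolation to traces of words. To justify this, multiply by a smooth cutoff $\chi(\Psi/k)$, where $\Psi=\sum_t\operatorname{tr}[A_t^TA_t+(A_t^TA_t)^{-1}]$, and let $k\to\infty$. At fixed $N$ and $P$, the traces, $\Psi$, and their first two derivatives are bounded by a constant times a fixed power of $\kappa$. Lemma A.2 therefore permits dominated convergence once $N\ge K$.

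### A.3 Doubling the Dimensions

For a square matrix, let $\overline{\operatorname{tr}}$ be its trace divided by its size.

**Lemma A.3.** *Let $N\ge\max(K,P^2)$, and let $M$ be a square word.*

*(i) In all the ensembles above, $\operatorname{Var}(\operatorname{tr}SM)\le KP^2n/N$ for every deterministic $S$ with $\|S\|\le1$.*

*(ii) Along the dimensions $(2^kN,2^kn)$, the mean $\mathbb E\,\overline{\operatorname{tr}}M$ has a limit $\varphi(M)$. In dimensions $(N,n)$,*

$$|\mathbb E\,\overline{\operatorname{tr}}M-\varphi(M)|\le KP^2/N.$$

*Proof.* (i) The derivative of $\operatorname{tr}SM$ is a sum of $O(P)$ terms $\operatorname{tr}(M'\dot A_u)$. Each $M'$ has at most $2n$ rows and norm bounded by a fixed power of $2\kappa$. Moreover,

$$|\operatorname{tr}(M'\dot A_u)|\le\sqrt{2n}\,\|M'\|\Big(\sum_k\|\dot Z_k\|_F^2\Big)^{1/2}.$$

The gradient with respect to $(Z_k)$ thus has mean squared norm at most $KP^2n$. The entries of the $Z_k$ are independent with variance at most $1/N$, so the Poincaré inequality gives (i).

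(ii) Let $S=\operatorname{diag}(I_N,-I_N)$ and $S'=\operatorname{diag}(I_n,-I_n)$. The $\tau$-derivative of $\operatorname{Cov}(A_{s,ij},A_{t,ij})$ is $-C_{st}S_{ii}S'_{jj}/(2N)$. Gaussian interpolation gives

$$\frac d{d\tau}\mathbb E\operatorname{tr}M=-\frac1{4N}\sum_{s,t}C_{st}\sum_{i,j}S_{ii}S'_{jj}\,\mathbb E\frac{\partial^2\operatorname{tr}M}{\partial A_{s,ij}\,\partial A_{t,ij}}.$$

Let $E_{ij}$ be a matrix unit. Using (11) twice produces $O(P^2)$ terms in total over all $s,t$. Up to sign, transposition and cyclic rotation, each has one of two forms.

The first form is $\operatorname{tr}(E_{ij}M_1E_{ij}M_2)=(M_1)_{ji}(M_2)_{ji}$, with $2n\times2N$ words $M_1,M_2$. Its signed sum over $i,j$ is at most $\|M_1\|_F\|M_2\|_F$ in absolute value. This has mean at most $Kn$.

The second form is $\operatorname{tr}(E_{ij}M_1E_{ij}^TM_2)=(M_1)_{jj}(M_2)_{ii}$. Its signed sum is $\operatorname{tr}(S'M_1)\operatorname{tr}(SM_2)$. Exchange the two halves of both $\mathbb R^{2N}$ and $\mathbb R^{2n}$. This preserves the ensemble and conjugates every square word by the exchange matrix, while the same conjugation negates $S$ and $S'$. Both traces therefore have mean zero. By (i) and Cauchy–Schwarz, the mean of their product is at most $KP^2n/N\le Kn$ in absolute value.

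Dividing by the size of $M$, which is at least $2n$, gives $|\frac d{d\tau}\mathbb E\,\overline{\operatorname{tr}}M|\le KP^2/N$. Thus doubling the dimensions $(2^kN,2^kn)$ changes the mean by at most $KP^2/(2^kN)$. Summing over $k$ proves (ii). ∎

For any fixed $P$, the limit $\varphi$ exists because eventually $2^kN\ge P^2$. It is linear and invariant under transposition. If $M$ is $N\times n$ and $M'$ is $n\times N$, then $\varphi(MM')=\gamma\varphi(M'M)$.

### A.4 Proof of Theorem 3.1(a)

The diagonal of (3) reads $q_{tt}g_{tt}=1$ and $(1+\gamma g_{tt})q_{tt}=1$. Hence $q_{tt}=r$ and $g_{tt}=1/r$.

Put $\hat q=q/r$ and $\hat g=rg$, which have unit diagonal. Then

$$\begin{gathered}(C\circ\hat q)\hat g=I,\qquad(r\nabla+\gamma C\circ\hat g)\hat q=I,\qquad h=C\operatorname{diag}(\hat q_{P1},\dots,\hat q_{PP})\,\hat g,\\ \Omega=\hat q\Big(C\circ\big[\hat g(\Gamma+\gamma C\circ\Omega)\hat g^T\big]\Big)\hat q^T.\end{gathered}\tag{13}$$

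For $t>s$, the first two equations become

$$\begin{aligned}\hat g_{ts}+C_{ts}\hat q_{ts}&=-\sum_{s<u<t}C_{tu}\hat q_{tu}\hat g_{us},\\ \gamma C_{ts}\hat g_{ts}+\hat q_{ts}&=r\hat q_{t-1,s}-\gamma\sum_{s<u<t}C_{tu}\hat g_{tu}\hat q_{us}.\end{aligned}\tag{14}$$

This $2\times2$ system has determinant $1-\gamma C_{ts}^2>0$. It determines the entries uniquely in increasing order of $t-s$, at cost $O(P)$ each.

The last equation of (13) reads

$$\Omega_{st}=\sum_{i\le s,\;j\le t}k^{st}_{ij}\,(\Gamma_{ij}+\gamma C_{ij}\Omega_{ij}),\qquad k^{st}_{ij}=\sum_{u,u'}\hat q_{su}\hat g_{ui}\,C_{uu'}\,\hat q_{tu'}\hat g_{u'j}.\tag{15}$$

Since $k^{st}_{st}=C_{st}$, this system is triangular in lexicographic order, with diagonal coefficients $1-\gamma C_{st}^2$. Hence $\Omega$ and $X$ are unique and linear in $\Gamma$. If the products $g(\Gamma+\gamma C\circ\Omega)$ and $q(C\circ X)$ are stored as their entries become known, each entry of (4) costs $O(P)$ operations. The total cost, including (5), is $O(P^3)$.

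At $\gamma=0$, the matrix $q=\nabla^{-1}$ has ones on and below the diagonal. Thus $D=I$ and $h^T=(I+C^U)^{-1}C$, and (5) reduces to (2). ∎

### A.5 Proof of Theorem 3.1(b)

For an $N\times n$ word $M$, integration by parts gives

$$\mathbb E\,\overline{\operatorname{tr}}(A_\mu^TM)=\frac1{nN}\sum_uC_{\mu u}\sum_{i,j}\mathbb E\frac{\partial M_{ij}}{\partial A_{u,ij}}.$$

A term $M_1\dot A_u^TM_2$ of $\dot M$ contributes $C_{\mu u}\mathbb E\operatorname{tr}(M_1M_2^T)/(nN)=O(1/N)$. A term $M_1\dot A_uM_2$ contributes $C_{\mu u}\mathbb E[\overline{\operatorname{tr}}M_1\,\overline{\operatorname{tr}}M_2]$, which factorizes in the limit by Lemma A.3(i). Therefore

$$\varphi(A_\mu^TM)=\sum_{\text{terms }\pm M_1\dot A_uM_2\text{ of }\dot M}\pm\,C_{\mu u}\,\varphi(M_1)\varphi(M_2).\tag{16}$$

Set

$$q_{ts}=\varphi(Q_{ts}),\quad g_{ts}=\varphi(G_{ts}),\quad\Omega_{st}=\varphi(w_s^Tw_t),\quad X_{st}=\varphi(x_s^Tx_t).$$

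We show that these matrices solve (3) and (4). Apply (16) and (11) with $M$ equal to $V_{ts}$, $U_{ts}^T$, $w_sx_t^T$ and $w_Pw_P^TA_\mu$ in turn:

$$\varphi(A_\mu^TV_{ts})=\sum_uC_{\mu u}\,q_{tu}g_{us},\tag{17a}$$

$$\varphi(A_\mu^TU_{ts}^T)=-\sum_uC_{\mu u}\,g_{tu}q_{us},\tag{17b}$$

$$\varphi(A_\mu^Tw_sx_t^T)=\sum_uC_{\mu u}\big(q_{su}X_{ut}-\gamma\Omega_{su}g_{tu}\big),\tag{17c}$$

$$\varphi(A_\mu^Tw_Pw_P^TA_\mu)=\gamma\Omega_{PP}+\sum_uC_{\mu u}\big(q_{Pu}\,\varphi(A_\mu^Tw_Px_u^T)-\gamma\Omega_{Pu}\,\varphi(A_\mu^TV_{Pu})\big).\tag{17d}$$

*Eq. (3).* Since $A_t^TV_{ts}=\delta_{ts}I$, Eq. (17a) with $\mu=t$ gives $(C\circ q)g=I$. Next apply $\varphi$ to $Q_{ts}-Q_{t-1,s}-A_tU_{ts}=\delta_{ts}I$. Because $\varphi(A_tU_{ts})=\gamma\varphi(A_t^TU_{ts}^T)$, Eq. (17b) gives $(\nabla+\gamma C\circ g)q=I$.

*Eq. (4).* Take $\mu=s$ in (17c). The identities $A_s^Tw_s=\beta_sI$ and $x_t=\sum_u\beta_uG_{tu}$ give

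$$\Gamma g^T=(C\circ q)X-\gamma(C\circ\Omega)g^T.$$

Taking $\mu=t$ instead, and using $A_tx_t=w_t-w_{t-1}$, gives

$$\Omega\nabla^T=q(C\circ X)-\gamma\,\Omega(C\circ g)^T.$$

By (3), these are the two equations in (4).

*The error.* Eq. (17a) gives $\varphi(A_\mu^TV_{Pu})=h_{\mu u}$, so $\varphi(A_\mu^Tw_P)=(h\beta)_\mu$. Substituting (17c) into (17d) gives

$$\varphi(A_\mu^Tw_Pw_P^TA_\mu)=\gamma\Omega_{PP}+(CDXDC)_{\mu\mu}-2\gamma\sum_uC_{\mu u}h_{\mu u}\Omega_{Pu}.$$

By (4), $CDXDC=h(\Gamma+\gamma C\circ\Omega)h^T$. Expanding the squares in (8) now shows that its limit is (5).

*The rate.* If $P^2\le N$, Lemma A.3 puts each summand of (8) within $KP^2/N$ of its limit. If $P^2>N$, we use (10), and Lemma A.2 for two tasks at a time, to get

$$\mathbb E|A_\mu^Tw_P|^2\le\sum_t\beta_t^2\,\mathbb E\big[\|A_\mu\|^2\|A_t^+\|^2\big]\le K.$$

This bound passes to the limit, so the difference is again at most $KP^2/N$. Summing over $\mu$ and over the spectral decomposition of $\Gamma$ gives $KP^4/N$. ∎

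### A.6 Weight Regularization

With the penalty of Section 3.2, the optimality condition replaces the last equation of (9) by $A_t^Ty_t+\lambda z_t=b_t$. This is the original system for the enlarged matrices $\binom{A_t}{\sqrt\lambda\,e_t\otimes I_n}$, where $e_t$ is a coordinate vector of $\mathbb R^P$ and $f_t$ is padded with zeros. Their pseudo-inverses have norm at most $\|A_t^+\|$, so Lemma A.1 still holds. Eq. (11), Lemma A.3 and Eqs. (17) are unchanged.

In Section A.5 we now use $A_t^TV_{ts}=\delta_{ts}I-\lambda G_{ts}$ and $A_s^Tw_s=\beta_sI-\lambda x_s$. These give $(\lambda I+C\circ q)g=I$ and leave the other equations in (3)–(5) intact.

It remains to check uniqueness. Since $Q_{tt}\succeq0$, the entry $q_{tt}$ is the unique positive root $q_*$ of $q_*+\gamma q_*/(\lambda+q_*)=1$. Put $\omega=q_*/(\lambda+q_*)<1$. The eliminations of Section A.4 now have determinants that are positive multiples of $1-\gamma\omega^2C_{st}^2>0$, so they determine all remaining entries. ∎

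## Appendix B. Analysis of the Range of Validity

Constants in this appendix are absolute. For independent standard matrices $Z_1,Z_2$ and $\gamma\le1/2$, integrating (12) and using $1/N\le\gamma$ gives

$$\mathbb E\|H\|^4\le K\gamma^2,\qquad H=[Z_1\;Z_2]^T[Z_1\;Z_2]-I.\tag{18}$$

### B.1 Proof of Theorem 3.2(a)

First let $\Gamma=\beta\beta^T$ with $\|\beta\|=1$. Put

$$\xi=(I+C^U)^{-T}\beta,\qquad m_t=\sum_{s\le t}\xi_sv_s,\qquad\tilde w_t=\sum_{s\le t}\xi_sA_s.$$

Then $v_t\cdot m_t=\beta_t$ and $\mathcal E_0=\sum_\mu(\beta_\mu-v_\mu\cdot m_P)^2$. The pair $(m_t,\xi_t)$ solves (9) with $A_t$ replaced by the single column $v_t$, so (10) gives $\|m_t\|\le1$.

Define $F_{\mu t}=A_\mu^T\tilde w_t-(v_\mu\cdot m_t)I$. We can write $\tilde w_t=\alpha A_\mu+\alpha'Z$, where $Z$ is standard and independent of $A_\mu$, $\alpha=v_\mu\cdot m_t$, and $\alpha^2+\alpha'^2\le1$. By (18), $\mathbb E\|F_{\mu t}\|^4\le K\gamma^2$.

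The difference $w_t-\tilde w_t$ solves (9) with $f=0$ and $b_t=-F_{tt}$. Eq. (10), Cauchy–Schwarz, and Lemma A.2 for two tasks at a time give

$$\mathbb E|A_\mu^T(w_P-\tilde w_P)|^2\le\sum_t\mathbb E\big[\|A_\mu\|^2\|A_t^+\|^2\|F_{tt}\|^2\big]\le K\gamma P.$$

The residual decomposes as

$$\beta_\mu I-A_\mu^Tw_P=(\beta_\mu-v_\mu\cdot m_P)I-F_{\mu P}-A_\mu^T(w_P-\tilde w_P).$$

The last two terms together have mean squared norm at most $K\gamma P$.

For general $\Gamma$, apply the triangle inequality in $L^2$ jointly over $\mu$ and over the eigenvectors of $\Gamma$, weighted by their eigenvalues. This gives $|\sqrt{\bar\epsilon_f}-\sqrt{\mathcal E_0}|\le K\sqrt{\gamma P^3}$. ∎

### B.2 Proof of Theorem 3.2(b)

We assume throughout that $P$ is large and $\gamma P$ is small.

*Construction.* Let $\theta=P^{-1/2}$, $c=\cos\theta$ and $\sigma=\sin\theta$. Then $1/2\le c^j\le1$ for $0\le j\le P$. Take $v_t=(\cos t\theta,\sin t\theta)$, and write

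$$A_t=Z_1\cos t\theta+Z_2\sin t\theta,\qquad\bar A_t=-Z_1\sin t\theta+Z_2\cos t\theta.$$

Let $\Gamma=\beta\beta^T$, with $\beta_t=1$ for $1\le t\le\ell$ and $\beta_t=-1$ afterwards. Eq. (8) and the definitions in Section B.1 apply to this $\beta$ by homogeneity. Choose $\ell$ to be the least integer for which

$$\sum_{u=1}^{P-1}c^{P-1-u}\beta_u\ge0.$$

This sum is then at most $2$, and $(P-1)/3\le\ell\le P-1$.

Replacing $(A_t,B_t)$ by $(\beta_tA_t,\beta_tB_t)$ changes neither $\bar\epsilon_f$ nor $\mathcal E_0$. It turns $\Gamma$ into $\mathbf 1\mathbf 1^T$ and keeps $C$ of rank two. It therefore suffices to analyze the present example.

Put $Y_t=\bar A_t^Tw_t$ and $\beta_0=0$. We have $A_t=cA_{t-1}+\sigma\bar A_{t-1}$, $\bar A_t=c\bar A_{t-1}-\sigma A_{t-1}$ and $A_t^Tw_t=\beta_tI$. The update of $w_t$ therefore gives

$$Y_t=cY_{t-1}-\sigma\beta_{t-1}I+J_t\big[(\beta_t-c\beta_{t-1})I-\sigma Y_{t-1}\big],\qquad J_t=\bar A_t^TA_t(A_t^TA_t)^{-1}.\tag{19}$$

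*The limiting formula.* With the planar vectors $v_t$ in place of $A_t$, the same recursion has $J_t=0$. The coordinate $\eta_t$ of $m_t$ orthogonal to $v_t$ and the coefficient $\xi_t$ are thus

$$\eta_t=-\sigma\sum_{u=1}^{t-1}c^{t-1-u}\beta_u,\qquad\xi_t=\beta_t-c\beta_{t-1}-\sigma\eta_{t-1}.$$

The choice of $\ell$ gives $|\eta_P|\le2\sigma\le1$. Hence $\|m_P\|\le\sqrt2$, and $\mathcal E_0\le(1+\sqrt2)^2P\le6P$.

The partial sums of $c^{-u}\beta_u$ for $u\le P-1$ rise, then fall, and end at a nonnegative value. Thus $\eta_t\le0$ for all $t\le P$. Also $-\eta_t\ge\sigma(t-1)/2$ for $t\le\ell$, and $|\eta_t|\le\sigma P$. It follows that $|\xi_t|\le3$ and

$$\Xi:=\sum_{t=1}^Pc^{P-t}\xi_t=\beta_P-\sigma\sum_{t=1}^{P-1}c^{P-1-t}\eta_t\ \ge\ \frac{\sigma^2\ell(\ell-1)}8-1\ \ge\ \frac P{100}.$$

*The finite model.* Let $\varepsilon=L\sqrt\gamma$, for a constant $L$ chosen below, and assume $\varepsilon\sqrt P\le1/2$. On the event $\mathcal G=\{\|H\|\le\varepsilon\}$,

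$$\|J_t\|\le2\varepsilon,\qquad\|J_t-\bar A_t^TA_t\|\le2\varepsilon^2.$$

By (19), $d_t=Y_t-\eta_tI$ satisfies $d_t=cd_{t-1}+\xi_tJ_t-\sigma J_td_{t-1}$. Consequently $\|d_t\|\le6\varepsilon P(1+2\sigma\varepsilon)^P\le17\varepsilon P$ on $\mathcal G$, and

$$\Big\|d_P-\sum_tc^{P-t}\xi_t\,\bar A_t^TA_t\Big\|\le6\varepsilon^2P+34\sigma\varepsilon^2P^2\le40\varepsilon^2P^{3/2}.$$

Write $\operatorname{sk}M=(M-M^T)/2$. Direct expansion shows that

$$\operatorname{sk}(\bar A_t^TA_t)=\Lambda:=\tfrac12(Z_2^TZ_1-Z_1^TZ_2)$$

for every $t$. On $\mathcal G$ we therefore have $|\operatorname{sk}Y_P-\Xi\Lambda|\le40\varepsilon^2P^{3/2}$.

Since $n\ge2$, we have $\mathbb E|\Lambda|^2=(n-1)/(2N)\ge\gamma/4$. As $|\Lambda|\le\|H\|$, Eq. (18) bounds the contribution of $\mathcal G^c$ to this mean by $K\gamma/L^2$. Fix $L$ so that $\mathbb E[|\Lambda|^2\mathbf 1_{\mathcal G}]\ge\gamma/9$. For sufficiently small $\gamma P$,

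$$\big(\mathbb E|\operatorname{sk}Y_P|^2\big)^{1/2}\ge\frac{P\sqrt\gamma}{300}-40L^2\gamma P^{3/2}\ge\frac{P\sqrt\gamma}{600}.$$

Finally, $A_\mu^Tw_P=\beta_P\cos((\mu-P)\theta)\,I+\sin((\mu-P)\theta)\,Y_P$, and

$$\sum_\mu\sin^2((\mu-P)\theta)\ge\frac P2-\frac1{2\sigma}\ge\frac P4.$$

Keeping only the skew-symmetric part of each residual in (8) gives $\bar\epsilon_f\ge\frac P4\,\mathbb E|\operatorname{sk}Y_P|^2\ge\gamma P^3/K$. ∎

## Appendix C. Analysis of the Impact of Task Order

### C.1 Proof of Theorem 4.1

At $C=I$, Eq. (13) gives $\hat g=I$, $\hat q_{ts}=r^{t-s}$ for $t\ge s$, and $h=\operatorname{diag}(r^{P-\mu})$. Both $\Omega$ and (5) then depend on $\Gamma$ only through its unit diagonal. This gives the constant $\mathcal E^{\mathrm{ind}}$.

By Theorem 3.1(a), $\mathcal E_\gamma$ is smooth in $C$. It remains to differentiate at $C=I$ in the direction $e_se_t^T+e_te_s^T$, for $s<t$. Denote this derivative by a prime. Since $C\circ\hat g=I+O(\|\Delta\|^2)$, Eq. (13) gives

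$$\hat q'=0,\qquad\hat g'=-r^{t-s}e_te_s^T,\qquad h'=r^{P-t}e_se_t^T.$$

With $p=\hat qe_t$ and $\pi=\hat q(e_s-r^{t-s}e_t)$, it also gives

$$\Omega'=\Gamma_{st}(\pi p^T+p\pi^T)+\gamma\,\hat q(I\circ\Omega')\hat q^T.$$

Here $\pi_\mu=r^{\mu-s}$ for $s\le\mu<t$, and $\pi_\mu=0$ otherwise. The vector $p$ is supported on $\mu\ge t$, so the first term has zero diagonal. That term therefore solves this triangular system and equals $\Omega'$. In particular, $\Omega'_{P\mu}=\Gamma_{st}r^{P-t}\pi_\mu$.

The first term of (5) has derivative $-2\Gamma_{st}r^{P-t}(1-r^{P-s})$. In the second term, $\Omega_{PP}$, $C\circ h$ and the trace all have derivative zero. What remains is

$$-2\gamma\sum_\mu r^{P-\mu}\Omega'_{P\mu}=-2\gamma\,\Gamma_{st}(t-s)\,r^{2P-s-t}.$$

Adding the two contributions gives (6). ∎

### C.2 Proof of Corollary 4.2

Let the pair occupy positions $s<t$, and put $j=P-t$ and $d=t-s$. By (6), minimizing the linear term means maximizing

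$$r^j\big(1+r^j\psi(d)\big),\qquad\psi(d)=(\gamma d-1)r^d.$$

We have $\psi(d+1)-\psi(d)=\gamma r^d\big(2-\gamma(d+1)\big)$. Thus $\psi$ has its unique maximum at $d_*=\lfloor2/\gamma\rfloor\le P-1$. This maximum is positive because $\gamma d_*>2-\gamma>1$. The unique optimum is therefore $(j,d)=(0,d_*)$. There are finitely many orders, so the $O(a^2)$ remainder cannot change this conclusion for small $a$. ∎

### C.3 Proof of Theorem 4.3

As $r\to0$, the determinants in (14) stay bounded away from zero. Induction on $t-s$ gives $\hat q=I+O(r)$ and $\hat g=I+O(r)$. Hence $h=Ce_Pe_P^T+O(r)$.

In (15), the coefficient $k^{st}_{ij}$ is $O(r)$ if exactly one of $i\ne s$ and $j\ne t$ holds, and $O(r^2)$ if both hold. We claim that

$$\Omega=\frac1rI+O(1).$$

Argue by lexicographic induction. For $s\ne t$, every earlier entry contributes $O(1)$ to (15), so $(1-\gamma C_{st}^2)\Omega_{st}=O(1)$. For $s=t$, the earlier diagonal entries have coefficients $O(r^2)$, and the off-diagonal entries have coefficients $O(r)$. Thus $r\Omega_{tt}=1+O(r)$, which proves the claim.

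Substituting into (5) gives

$$\mathcal E_\gamma=\frac1r\Big(P-2\sum_\mu C_{\mu P}^2+\sum_\mu C_{\mu P}^2\Big)+O(1),$$

which is (7). Comparing the finitely many orders proves the last assertion. ∎
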